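# Regularization by Skipping Small Updates in Column-Action Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** A column-action method can skip updates below a threshold $\tau$, either one at a time (loping) or by suspending the block for several cycles (flagging). We show that loping is by itself a regularization method. For every bounded operator between Hilbert spaces, every finite block partition and the usual relaxation parameters, the iteration stops after finitely many updates. If the exact problem has a least squares solution, the output converges to one as $\tau\to0$ and $\delta^2/\tau\to0$, where $\delta$ is the noise level. For consistent exact data and known $\delta$, a computable threshold attains the usual error bound of the optimally stopped iteration, up to a factor independent of the data. Flagging also regularizes, in the sense of subsequences, under sufficiently strong underrelaxation. In general it does not: for block SOR with eight blocks and any flag duration of at least three cycles, there are noise-free problems whose outputs tend to infinity as $\tau\to0$.

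**Keywords** Algebraic iterative reconstruction · Block-iteration · Loping · Flagging · Regularization

**Mathematics Subject Classification** 65F10 · 65J20 · 65R32

## 1 Introduction

When an algebraic reconstruction method is applied to noisy data, its error typically decreases at first and then grows. One therefore needs to know whether the method can be made to return a stable approximation, however ill-conditioned the system is.

Elfving, Hansen and Nikazad [3] studied the block-column iteration BCI for noise-free matrix problems. They introduced two variants that save work by omitting small updates, the loping version BCI-L and the flagging version BCI-F. For the SOR weights they proved that the normal equations are satisfied in the limit, provided every block is updated infinitely often. Convergence of the iterates in the rank-deficient case was left open [3, Remark 2].

With a positive threshold, however, only finitely many updates ever occur (Lemma 2). The central question is then how far the final iterate is from a solution.

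For row methods, loping is an established stopping device [6], [7]. Its analysis uses the fact that each accepted step reduces the error, which is false for column methods. Rabanser, Neumann and Haltmeier [14] recovered monotonicity for operators of tensor product form, using a loping test adapted to that form. Jin and Liu [8] treated randomly selected blocks with a stopping index. For a fixed matrix, the finite-length theorem of Güntürk and Thao [5] implies that SOR iterates converge under any control, but its constant depends on the matrix. None of these results covers the threshold rules of [3] for ill-posed problems.

We consider
$$Ax=\sum_{i=1}^qA_ix_i\approx b,\tag{1}$$
where the $A_i:X_i\to Y$ are bounded operators between real Hilbert spaces. We assume that (1) has a least squares solution, and the algorithms are run with perturbed data $\tilde b$. The operator $A$ need not be injective, compact or of closed range.

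Section 2 states the algorithms and derives the linear estimates we need. Section 3 contains the error bound for loping (Theorem 1), its consequences for deterministic and white noise, and a rule for choosing the threshold (Theorem 2). Section 4 shows that flagging is safe under strong underrelaxation (Theorem 3) and can fail otherwise (Theorem 4). The latter also gives a negative answer to the Hilbert space form of the question in [3, Remark 2]. Two auxiliary lemmas are proved in the appendices.

We write $\mathcal R$ and $\mathcal N$ for range and null space. On $X=X_1\times\dots\times X_q$ we use the Hilbert norm and the norm $\|x\|_1=\sum_i\|x_i\|$, so that $\|x\|\le\|x\|_1\le\sqrt q\,\|x\|$.

## 2 Sequential Block-Column Iteration

### 2.1 The Generic Algorithm

Let the weights $M_i$ be bounded, self-adjoint, positive and boundedly invertible. As in [3], the parameters $\omega_i>0$ satisfy $\omega_i\|A_iM_iA_i^*\|\le2-\epsilon$ for some $\epsilon\in(0,2)$.

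**Algorithm: Block-Column Iteration with Skipping**

    Initialization: x = x⁰; r = b̃ − Ax⁰.
    For k = 0, 1, 2, ... (cycles)
        For i = 1, 2, ..., q
            If block i failed no test in cycles k−N, ..., k−1
                d = ωᵢ Mᵢ Aᵢ* r
                If ‖d‖ > τ₀ then xᵢ = xᵢ + d and r = r − Aᵢ d
                Else block i fails the test
            End
        End
    End

The case $N=0$ is BCI-L. The case $N\ge1$ is BCI-F, in which a failed test flags the block for $N$ cycles. If every update is performed we obtain BCI.

We absorb the weights by writing $x_i=(\omega_iM_i)^{1/2}z_i$ and renaming. Thus, from now on,
$$\omega_iM_i=I,\qquad\|A_i\|^2\le2-\epsilon.\tag{2}$$
In these variables the candidate update is $g=A_i^*r$, and
$$\|g\|>\tau\ \text{ if the test is passed},\qquad\|g\|\le\theta\tau\ \text{ if it is failed}.\tag{3}$$
In terms of the original weights,
$$\tau=\frac{\tau_0}{\max_i\|\omega_iM_i\|^{1/2}},\qquad\theta^2=\max_i\|\omega_iM_i\|\cdot\max_i\|(\omega_iM_i)^{-1}\|.$$
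If the test is applied directly to $g$, then $\theta=1$.

Let $L$ be the strictly lower block triangular part of $H=A^*A$, and put
$$M=(I+L)^{-1},\qquad V=MH,\qquad W=I-V,\qquad Q=I-AMA^*.$$
Let $x^k$ be the iterate at the start of cycle $k$, and let $r^k=\tilde b-Ax^k$. Let $g^k$ collect the candidates of that cycle, whether or not they are computed. Write $g^k=d^k+\xi^k$, where $d^k$ is the performed part and $\xi^k$ is the skipped part. Since $g^k=A^*r^k-Ld^k$, one cycle is
$$x^{k+1}=x^k+M(A^*r^k-\xi^k).\tag{4}$$

The operator $Q$ carries the residual through one cycle of BCI. It is therefore the product of the contractions $I-A_iA_i^*$, and $\|Q\|\le1$. Also $AW=QA$.

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\epsilon$ and an upper bound for $\|L\|$. Summing over the block subdiagonals gives $\|L\|\le2(q-1)$. Hence, for given $q$ and $\epsilon$, the constants do not depend on the dimensions or the conditioning.

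### 2.2 Estimates for the Iteration Operator

The next lemma uses the standard passage from Ritt's resolvent condition to bounds on powers [11], [13]. Related estimates are known for products of projections [1] and for the row method [9]. Here they are needed for $W$, which in general is not a contraction.

**Lemma 1** *For $k\ge0$,*
$$\|M\|+\|W^k\|\le C,\qquad\|AW^k\|+\|W^kMA^*\|\le C(k+1)^{-1/2},\tag{5}$$
$$\|VW^k\|\le\frac C{k+1},\qquad\|VW^kMA^*\|\le\frac C{(k+1)^{3/2}},\qquad\|V^2W^k\|\le\frac C{(k+1)^2}.\tag{6}$$
*Moreover, $W^k$ converges strongly to a projector $P$ onto $\mathcal N(A)$, and $PW=P$.*

*Proof* Complexify the spaces and put
$$G=I+L-\tfrac12H=I-\tfrac12\operatorname{blockdiag}(A_i^*A_i)+\tfrac12(L-L^*).$$
By (2), $\operatorname{Re}\langle Gv,v\rangle\ge\frac\epsilon2\|v\|^2$ and $\|G\|\le1+\|L\|$. Consequently $\|M\|\le2/\epsilon$, and $|\arg\langle Gv,v\rangle|\le\pi/2-\alpha$ with $\sin\alpha=\epsilon/(2+2\|L\|)$.

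For $|\lambda|>1$ we have
$$\lambda I-W=MZ,\qquad Z=(\lambda-1)G+\tfrac12(\lambda+1)H.$$
The number $(\lambda-1)/(\lambda+1)$ has positive real part. The two terms of $\langle Zv,v\rangle$ therefore make an angle of at most $\pi-\alpha$, so the modulus of their sum is at least $\sin(\alpha/2)$ times the sum of their moduli. Using $|\lambda-1|+|\lambda+1|\ge2$ and $\|H\|\le2+2\|L\|$, we get
$$|\langle Zv,v\rangle|\ge c\big(|\lambda-1|\,\|v\|^2+\|Av\|^2\big).$$
The same holds for $Z^*$. Thus $Z$ is invertible, and the resolvent $R=Z^{-1}(I+L)$ of $W$ satisfies
$$\|R\|\le C|\lambda-1|^{-1},\qquad\|AR\|+\|RMA^*\|\le C|\lambda-1|^{-1/2}.$$

On the circle $|\lambda|=1+1/(k+1)$,
$$(k+1)W^k=\frac1{2\pi\mathrm i}\oint\lambda^{k+1}R^2\,d\lambda,\qquad\oint|\lambda-1|^{-s}|d\lambda|\le C(k+1)^{s-1}\quad(s=\tfrac32,2).$$
This proves (5). The bounds (6) follow by splitting the power and using $VW^{j+l}=(W^jMA^*)(AW^l)$.

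By the mean ergodic theorem, $X$ is the direct sum of $\mathcal N(V)=\mathcal N(A)$ and $\overline{\mathcal R(V)}$. The powers $W^k$ fix the first summand and, by (5) and (6), tend strongly to zero on the second. ∎

If $x^+$ is any least squares solution, then BCI with exact data converges to $\bar x=x^++P(x^0-x^+)$. This need not be the solution of minimum norm. Put
$$\phi_k=\|W^k(x^0-\bar x)\|,\qquad E_k=\phi_k+\sqrt k\,\delta.$$
Then $\phi_k\to0$. By (5), $CE_k$ bounds the error after $k$ cycles of BCI when $\|\tilde b-b\|\le\delta$. It is the usual sum of an iteration error and a noise error, and will be our benchmark.

## 3 Analysis of the Loping Strategy

### 3.1 Convergence Analysis

We divide a run into two parts. The first is a perturbation of BCI. In the second the blocks may be updated in any order, but the threshold limits how far the iterate can move.

**Lemma 2** *Suppose that every performed update has norm larger than $\tau>0$. Let $r$ be the residual at some moment, and let $\rho\in Y$ satisfy $\|A_i^*(r-\rho)\|\le\epsilon\tau/4$ for all $i$. Then at most $2\|\rho\|^2/(\epsilon\tau^2)$ further updates occur, and the sum of their norms is at most $2\|\rho\|^2/(\epsilon\tau)$.*

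*Proof* At each update $g=A_i^*r$, subtract $A_ig$ from $\rho$ as well as from $r$. Then $r-\rho$ stays fixed, and
$$\|\rho\|^2-\|\rho-A_ig\|^2\ge\epsilon\|g\|^2-\tfrac12\epsilon\tau\|g\|\ge\tfrac12\epsilon\|g\|^2.$$
Sum over the updates and use $\|g\|^2\ge\tau\|g\|\ge\tau^2$. ∎

Taking $\rho=r$ shows that, for $\tau>0$, both BCI-L and BCI-F stop changing. We call the final iterate $x_\tau$ the *output*.

We allow noise of the form
$$\tilde b=b+\eta+\zeta,\qquad\|\eta\|\le\delta,\qquad\max_i\|A_i^*\zeta\|\le\epsilon\tau/4.\tag{7}$$
The classical model has $\zeta=0$. No bound on $\|\zeta\|$ is required.

**Proposition 1** *Assume (7), and consider any skipping rule whose performed updates have norm larger than $\tau>0$. For a least squares solution $x^+$ of (1) and $k\ge1$, put*
$$\Delta=\|W^k(x^0-x^+)\|+\sqrt k\,\delta+\sum_{l<3k}\|A^*\zeta-\xi^l\|.$$
*Then*
$$\|x_\tau-x^+\|_1\le C\Big(\sqrt q\,\Delta+\frac{\Delta^2}{k\tau}\Big),$$
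*and at most $C\Delta^2/(k\tau^2)$ updates occur after the first $3k$ cycles.*

*Proof* Put $e^j=x^j-x^+$, $\rho^j=\eta-Ae^j$ and $w^l=M(A^*\zeta-\xi^l)$. By (4) and $AW=QA$,
$$e^j=W^je^0+\sum_{l<j}W^lMA^*\eta+\sum_{l<j}W^{j-1-l}w^l,\tag{8}$$
$$\rho^j=-AW^je^0+Q^j\eta-\sum_{l<j}AW^{j-1-l}w^l.\tag{9}$$
For $2k<j\le3k$, the bounds (5) give $\|e^j\|\le C\Delta$ and
$$\|\rho^j\|\le Ck^{-1/2}\|W^ke^0\|+\delta+C\sum_{l<j}(j-l)^{-1/2}\|w^l\|.$$
The mean of the right-hand side over these $k$ values of $j$ is at most $C\Delta/\sqrt k$. Hence $\|\rho^j\|^2\le C\Delta^2/k$ for one of them.

Since $A^*(r^j-\rho^j)=A^*\zeta$, Lemma 2 applies at the start of cycle $j$. It bounds the number of remaining updates and gives $\|x_\tau-x^j\|_1\le C\Delta^2/(k\tau)$. Add $\|e^j\|_1\le C\sqrt q\,\Delta$. ∎

**Theorem 1** *Assume (7) and $\tau>0$. For every $k\ge1$, the output of BCI-L satisfies*
$$\|x_\tau-\bar x\|\le\|x_\tau-\bar x\|_1\le C\Big(\theta^2q\,k\tau+\frac{E_k^2}{k\tau}\Big).\tag{10}$$
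*The total number of updates is at most $C\big(\theta^2qk+E_k^2/(k\tau^2)\big)$.*

*Proof* Under loping every skipped candidate has failed a test, so $\|\xi^l\|\le\theta\sqrt q\,\tau$. The same bound holds for $\|A^*\zeta\|$. With $x^+=\bar x$ we thus have $\Delta\le E_k+6\theta\sqrt q\,k\tau$. Apply Proposition 1 and $\sqrt q\,\Delta\le qk\tau+\Delta^2/(k\tau)$. The first $3k$ cycles contain at most $3kq$ updates. ∎

The index $k$ occurs only in the estimate. The algorithm itself runs until nothing changes.

### 3.2 Some Special Cases

**Corollary 1** *Let $\|\tilde b-b\|\le\delta$, and let $x_\tau$ be the output of BCI-L.*

*(i) If $\tau\to0$ and $\delta^2/\tau\to0$, then $x_\tau\to\bar x$.*

*(ii) If $\phi_k=O(k^{-\nu})$ for some $\nu>0$, then*
$$\|x_\tau-\bar x\|=O\big(\tau^{\nu/(\nu+1)}+\delta^2/\tau\big)\qquad(0<\tau\le1).$$
*The choice $\tau=\delta^{(2\nu+2)/(2\nu+1)}$ gives the rate $O(\delta^{2\nu/(2\nu+1)})$.*

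*Proof* We have $E_k^2/(k\tau)\le2\phi_k^2/(k\tau)+2\delta^2/\tau$. For (i), fix $\gamma>0$ and take $k=\lceil\gamma/\tau\rceil$. The upper limit of (10) is at most $C\theta^2q\gamma$, and $\gamma$ is arbitrary. For (ii), take $k=\lceil\tau^{-1/(\nu+1)}\rceil$. ∎

By Lemma 1, the hypothesis of (ii) holds with $\nu=1/2$ if $x^0-\bar x\in\mathcal R(MA^*)$, and with an integer $\nu$ if $x^0-\bar x\in\mathcal R(V^\nu)$. For $q=1$ these are the classical source conditions, for which the rate is of optimal order [4]. There is no upper limit on $\nu$.

The term $\zeta$ lets us treat white noise, whose norm grows with the number of measurements.

**Corollary 2** *Let $Y=\mathbb R^m$, let $A\ne0$ have singular values $\sigma_j$, and let $\tilde b-b$ have mean zero and covariance $s^2I$ with $s>0$. For $k\ge1$ and $0<p<1$, put*
$$v_k^2=s^2\sum_j\min(k,k^2\sigma_j^2),\qquad\tau=\frac1k\Big(\phi_k+\frac{4v_k}{\epsilon\sqrt p}\Big).$$
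*With probability at least $1-p$, the output of BCI-L satisfies*
$$\|x_\tau-\bar x\|\le C\theta^2q\,\big(\phi_k+v_k/\sqrt p\big).$$

*Proof* Let $\eta$ be the component of the noise along the left singular vectors with $\sigma_j^2\ge1/k$, and let $\zeta$ be the rest. The expectation of $k\|\eta\|^2+k^2\|A^*\zeta\|^2$ is $v_k^2$. By Markov's inequality, this quantity is at most $v_k^2/p$ with probability at least $1-p$. On that event (7) holds with $\delta=\|\eta\|$, and $E_k\le k\tau$. Apply (10). ∎

For example, let $\phi_k=O(k^{-\nu})$ and $\sigma_j=O(j^{-a})$ with $a>1/2$. Then $v_k^2=O(s^2k^{1+1/(2a)})$, and balancing the terms gives the rate $s^{2\nu/(2\nu+1+1/(2a))}$. This is the usual rate of linear spectral methods [2].

### 3.3 Choosing the Threshold

The following rule needs no information about $\bar x$.

**Theorem 2** *Let $b\in\mathcal R(A)$ and $\|\tilde b-b\|\le\delta$ with $\delta>0$. For $k=1,2,4,\dots$, run $k$ cycles of BCI-L from $x^0$ with*
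$$\tau=\frac\delta\theta\sqrt{\frac\epsilon{qk}}.$$
*Accept the first run with $\|r^k\|\le3\delta$, and continue it to its end. Such a run exists, and its output satisfies*
$$q^{-1/2}\|x_\tau-\bar x\|_1\le C\theta\min_{n\ge1}E_n.\tag{11}$$

*Proof* Let $u$ be the residual of BCI-L minus that of BCI, both with data $\tilde b$. A step in block $i$ replaces $u$ by $u-A_ih$, where $h=A_i^*u-\xi_i$. We have
$$\|u-A_ih\|^2\le\|u\|^2-\epsilon\|h\|^2+2\|\xi_i\|\|h\|\le\|u\|^2+\theta^2\tau^2/\epsilon.$$
After $k$ cycles, therefore, $\|u\|\le\delta$. With $e^0=x^0-\bar x$, the BCI residual is $-AW^ke^0+Q^k(\tilde b-b)$. Thus $\|r^k\|$ and $\|AW^ke^0\|$ differ by at most $2\delta$. By (5) some run is accepted. An accepted run has $\|AW^ke^0\|\le5\delta$, and a rejected one has $\|AW^ke^0\|>\delta$.

Let $k$ be the accepted value and let $n\ge1$. The identity
$$W^ke^0=W^{k+n}e^0+\sum_{l<n}W^lMA^*\,AW^ke^0$$
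gives $\phi_k\le CE_n$.

We also have $\sqrt k\,\delta\le CE_n$. This is immediate if $k\le4n$. Otherwise $k/2$ was rejected, and
$$\delta<\|AW^{k/2-n}W^ne^0\|\le Ck^{-1/2}\phi_n.$$

By (8), $\|x^k-\bar x\|\le\phi_k+C\sqrt k\,\delta\le CE_n$. Finally, Lemma 2 gives
$$\|x_\tau-x^k\|_1\le\frac{18\delta^2}{\epsilon\tau}\le C\theta\sqrt{qk}\,\delta\le C\theta\sqrt q\,E_n.\qquad∎$$

Suppose the blocks are single pixels of equal size in a domain of unit area, and $\|\cdot\|$ is the $L^2$-norm of the image. Then $q^{-1/2}\|\cdot\|_1$ is its $L^1$-norm, and the number of pixels enters (11) only through $\|L\|$ and $\theta$.

### 3.4 Two Examples

*The factor $q$ in (10) is needed, even in the Hilbert norm.* Take $q=n+1\ge5$, $\theta=1$ and
$$A=\big(I_n\ \ \tfrac2n\mathbf 1\big),\qquad\tilde b=b=\tau\mathbf 1,\qquad x^0=0,$$
with one column per block. Here $\epsilon=1$ and $\|L\|\le1$. BCI reaches $\bar x=(\tau\mathbf 1,0)$ in one cycle, so $E_1=0$. BCI-L updates only the last unknown, until the residual is $t\mathbf 1$ with $t\le\tau/2$. That unknown is then at least $n\tau/4$.

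*The conditions in Corollary 1(i) are needed.* Let $A$ be compact of infinite rank, with singular system $(\sigma_j,u_j,v_j)$ and $\sigma_{j+1}\ge\beta\sigma_j$ for some $\beta>0$. By (3), the output satisfies
$$\|A^*(\tilde b-Ax_\tau)\|\le t:=\theta\sqrt q\,\tau.$$
If $2t\le\sigma_1\delta$, choose the last $j$ with $\sigma_j\ge2t/\delta$ and put $\tilde b=b+\delta u_j$. Taking the inner product with $v_j$ gives
$$\|x_\tau-\bar x\|\ge\frac{\delta\sigma_j-t}{\sigma_j^2}\ge\frac{\beta}{4\theta\sqrt q}\,\frac{\delta^2}\tau.$$
If $\delta\to0$ while $\delta^2/\tau$ stays away from zero, this estimate eventually applies and rules out convergence. If $\tau$ stays away from zero, no update occurs for data close enough to $Ax^0$. For these operators, a rule $\tau=\tau(\delta)$ thus gives convergence for all exact data and all admissible noise if and only if $\tau\to0$ and $\delta^2/\tau\to0$.

## 4 Analysis of the Flagging Strategy

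A flagged block is skipped without a test, so its candidate may be much larger than $\tau$. We first give two situations in which this is harmless.

### 4.1 Convergence Analysis

**Proposition 2** *Assume (7) and $\tau>0$, and fix $\beta>0$. Use loping until the first cycle $k_*$ with $\|r^{k_*}\|^2\le\beta qk_*\tau^2$, and flagging with any $N$ afterwards. Then (10) holds with $\theta^2$ replaced by $\theta^2+\beta$.*

*Proof* If $k_*\ge3k$, or if no such cycle exists, the proof of Theorem 1 is unchanged. Otherwise Lemma 2 shows that both this output and that of BCI-L lie within $6\beta qk\tau/\epsilon$ of $x^{k_*}$ in $\|\cdot\|_1$. Apply Theorem 1 to the latter output. ∎

The next result concerns BCI-F itself. Its hypothesis can always be met by multiplying all the original $\omega_i$ by a small common factor.

**Theorem 3** *There is an absolute constant $c_0>0$ with the following property. Suppose that $N\ge1$ and*
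$$N\big(\|A\|^2+\|L\|\big)\le c_0.$$
*Let $\tau_n>0$, $\tau_n\to0$ and $\|\tilde b_n-b\|^2/\tau_n\to0$. Then every subsequence of the corresponding outputs of BCI-F has a further subsequence that converges in norm to a least squares solution of (1). If $A$ is injective, the whole sequence converges.*

*Proof* Put $\ell=\|A\|^2+\|L\|$ and take $c_0\le1$. Then $\ell\le1$, so Lemma 1 holds with $\epsilon=1$ and absolute constants. Fix a least squares solution $x^+$.

We first bound the skipped parts in a run with noise level $\delta\le1$. A block skipped in cycle $k$ failed a test in one of the cycles $k-N,\dots,k$. Hence
$$\|\xi^k\|\le\theta\sqrt q\,\tau+\sum_{j=\max(1,k-N+1)}^k\|g^j-g^{j-1}\|.\tag{12}$$
Put $h^k=MA^*r^k$. By (4),
$$g^k=h^k+ML\xi^k,\qquad h^{k+1}=Wh^k+VM\xi^k.$$
It follows that
$$g^{k+1}-g^k=-VW^kh^0-\sum_{l<k}V^2W^{k-1-l}M\xi^l+VM\xi^k+ML(\xi^{k+1}-\xi^k).\tag{13}$$

Since $h^0=-V(x^0-x^+)+MA^*(\tilde b-b)$, (6) bounds the first term by $C(\|x^0-x^+\|+1)(k+1)^{-3/2}$. Furthermore, $\|VM\|+\|ML\|\le C\ell$ and
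$$\sum_{j\ge0}\|V^2W^j\|\le C\sum_{j\ge0}\min\big(\ell^2,(j+1)^{-2}\big)\le C\ell.$$
Inserting (13) in (12) gives
$$\|\xi^k\|\le\theta\sqrt q\,\tau+a_k+\sum_{l\le k}\kappa_{k-l}\|\xi^l\|.$$
Here $a$ and $\kappa$ are nonnegative summable sequences, independent of $\tau$ and the noise, and $\sum\kappa_j\le CN\ell$. Choose $c_0$ so that this sum is at most $1/2$. Iterating the inequality yields
$$\|\xi^k\|\le2\theta\sqrt q\,\tau+\alpha_k,\tag{14}$$
where the sequence $\alpha=a+\kappa*a+\kappa*\kappa*a+\cdots$ is summable.

Now take any subsequence of the runs. By a diagonal argument we may assume that the decision at each step is eventually independent of $n$. For each $m$, the iterates $x_n^m$ and the skipped parts $\xi_n^m$ then have limits $x_*^m$ and $\xi_*^m$, with $\|\xi_*^m\|\le\alpha_m$. The least squares solutions $y_m=x^++P(x_*^m-x^+)$ satisfy $y_{m+1}-y_m=-PM\xi_*^m$. They therefore converge to a least squares solution $y$.

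Given $\gamma>0$, choose $m$ with $\|y_m-y\|\le\gamma$ and $\sum_{l\ge m}\alpha_l\le\gamma$. Apply Proposition 1 to run $n$ from cycle $m$ onwards, with the solution $y_m$ and $k=\lceil\gamma/\tau_n\rceil$. As $n\to\infty$,
$$W^k(x_n^m-y_m)\to P(x_*^m-y_m)=0,\qquad\sqrt k\,\|\tilde b_n-b\|\to0.$$
By (14), $\limsup\Delta\le7\theta\sqrt q\,\gamma$. Thus $\limsup\|x_{\tau_n}-y\|\le C\theta^2q\gamma$, and $\gamma$ is arbitrary. ∎

### 4.2 A Counterexample

If each $A_i$ is an isometry and $\omega_iM_i=I$, the algorithm is the SOR version of [3] with relaxation parameter one, and $\epsilon=\theta=1$.

**Theorem 4** *Let $N\ge3$. Each of the following occurs for BCI-F on some problem with $q=8$ isometric blocks, $x^0=0$ and exact data $b\in\mathcal R(A)$.*

*(i) $\|x_\tau\|\to\infty$ as $\tau\downarrow0$. Moreover, for $\tau=0$ every block is updated infinitely often and $r^k\to0$, but $\|x^k\|\to\infty$.*

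*(ii) The distance from $x_\tau$ to the solution set tends to infinity along a sequence $\tau\downarrow0$.*

*(iii) For any prescribed $R$, the operator $A$ is a matrix of full column rank, and $\|x_\tau\|\ge R\|A^\dagger b\|>0$ for some $\tau>0$.*

For comparison, (5) and (10) with $k=\lceil\|A^\dagger b\|/\tau\rceil$ show that BCI-L satisfies $\|x_\tau\|\le C\|A^\dagger b\|$ on all such problems, with an absolute constant. (If $\tau\ge\|b\|$, it makes no update.)

In the construction, blocks 5 and 6 share most of their columns, and the flags determine which of them receives an update. The series of updates converges, but not unconditionally, so the share of block 5 can be made to diverge. Blocks 1–4 control the timing.

We let $A_i$ be the inclusion of a closed subspace $X_i\subset Y$. An update projects $r$ onto $X_i^\perp$ and adds the removed component to $x_i$. We specify the blocks by these orthogonal projections, with the convention that entries not mentioned are unchanged. The space $Y$ is an orthogonal sum of parts on which the projections act separately.

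**Belts.** A belt over a Euclidean space $F$ consists of the finite or square-summable sequences $(u_0,u_1,u_1',u_2,u_2',\dots)$ in $F$. With $j\ge1$,

- block 1 sets $u_0=0$ and replaces $u_j,u_j'$ by their mean;
- block 2 sets $u_j=0$;
- block 3 replaces $u_{j-1},u_j'$ by their mean;
- block 4 sets $u_j'=0$.

If all $u_j'=0$, these four steps map $(u_0,u_1,\dots)$ to $(u_1,u_2,\dots)/4$. All four updates are nonzero if some $u_j\ne0$ with $j\ge1$.

Start with $u_j=4^jt_{j-1}$ for $j\ge1$ and all other entries zero. Then the belt *delivers* $u_0=t_k$ to blocks 5–8 in cycle $k$. Our data $b$ will consist only of such starting vectors. Hence $b\in X_2$, and $x^+=(0,b,0,\dots,0)$ is a solution.

**Signals.** One part of $Y$ is an infinite belt over $\mathbb R^4$, on which block $4+i$ sets the $i$th coordinate of $u_0$ to zero. A nonzero value delivered in this coordinate is a *signal* to that block. For $\tau=0$, a block that is tested while receiving a signal cannot be flagged. Signals may be arbitrarily small, so any pattern of signals can be stored in data of arbitrarily small norm.

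**Cells.** Each remaining part of $Y$ is a *cell*: the sum of $F^4$ and a finite belt over $F$, for some Euclidean space $F$. Let $\Sigma$ be symmetric positive definite on $F$ with $\|\Sigma\|\le1/2$, and let $\|U\|\le1$. Define isometries $F\to F^4$ by
$$Jy=\big((I-2\Sigma^2)^{1/2}y,\ \Sigma y,\ 0,\ \Sigma y\big),$$
$$J'y=\big((I-\Sigma^2)^{1/2}y,\ U^*\Sigma y,\ (I-UU^*)^{1/2}\Sigma y,\ 0\big).$$
On $(f_1,f_2,f_3,f_4)\in F^4$, blocks 5 and 6 both project onto $\mathcal R(J)$, and block 7 projects onto $\mathcal R(J')$. Block 8 sets $f_2=f_3=0$ and replaces $f_4,u_0$ by their mean. Put
$$\Gamma=(I-\Sigma^2)^{1/2}(I-2\Sigma^2)^{1/2},\qquad T=\Gamma J'^*J=\Gamma(\Gamma+\Sigma U\Sigma).\tag{15}$$
Then $\|T\|\le\|\Gamma\|<1$.

**The schedule.** Fix a starting cycle $K$ and a set $S\subset\{0,1,2,\dots\}$. For $p\ge-1$, put $k_p=K+(p+1)(N+2)$. Let $\chi_p=0$ if $p\in S$ or $p=-1$, and let $\chi_p=1$ otherwise. *Period $p$* consists of the following windows of cycles.

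| Block | First cycle | Last cycle |
|---|---|---|
| 5 | $k_p+\chi_p$ | $k_p+1+\chi_{p+1}$ |
| 6 | $k_p$ | $k_p+1$ |
| 7 | $k_p+2$ | $k_p+3$ |
| 8 | $k_p+3$ | $k_p+4$ |

Each block receives a signal in every cycle of its windows except the last. For some $z\in F$, the belt of a cell delivers $2z$ in cycle $K+3$, $z$ in cycle $K+4$, and zero otherwise.

**Lemma 3** *Let $\tau=0$. Suppose that each of blocks 5–8 is unflagged at the start of its window in period $-1$, and that every $F^4$-residual is zero at the start of cycle $K$. From then on these blocks are tested exactly in their windows. In period $p\ge0$, the $f_2$-component of $x_5$ in a cell changes by $-\Sigma T^p\Sigma z$ if $p\in S$, and is unchanged otherwise. At the end of that period the residual in the cell has norm at most $\|T^p\Sigma z\|$.*

*Proof* Blocks 1–4 are never flagged while signals remain on the belt. Each window begins $N+1$ cycles after the last cycle of the preceding window of that block. It therefore suffices to show that the candidates in the cells vanish in the last cycle of each window.

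In period $-1$, blocks 5–7 see a zero residual in $F^4$. In cycle $K+3$, block 8 produces $f_4=u_0=z$. The next delivery again gives $u_0=z$, so its next candidate is zero. The $F^4$-residual is now $(0,0,0,z)$.

Periods do not overlap, because $k_{p+1}\ge k_p+5$. In period $p\ge0$ the first projection is made by block 5 if $p\in S$, and by block 6 otherwise. It produces a residual $Jy_p$, where $y_0=\Sigma z$. All further tests of blocks 5 and 6 in the period precede the first test of block 7, so they find zero in the cell.

Both tests of block 7 precede the first test of block 8, so the second finds zero. Block 8 then leaves
$$\big((I-\Sigma^2)^{1/2}J'^*Jy_p,\ 0,\ 0,\ 0\big),$$
and its second test also finds zero. Applying $J^*$ gives $y_{p+1}=Ty_p$.

The first projection of period $p$ changes $f_2$ from $0$ to $\Sigma y_p$. The corresponding update therefore has $f_2$-component $-\Sigma y_p$. ∎

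The next two lemmas are proved in the appendices.

**Lemma 4** *For all $R$ and $p_0$ there are $F,\Sigma,U$ as above and a finite set $S$ of integers $p\ge p_0$ such that $\big\|\sum_{p\in S}\Sigma T^p\Sigma\big\|\ge R$.*

**Lemma 5** *For finitely many subspaces of a Euclidean space there is a constant $\Lambda$ such that every sequence of orthogonal projections onto them, started at $r$, has total length at most $\Lambda\|r\|$.*

*Proof of Theorem 4* **(i)** Put $p_1=0$. Given $p_n$, use Lemma 4 to choose cell $n$, a vector $z_n$ of norm $2^{-n}$ and a finite set $S_n\subset[p_n,\infty)$ with
$$\Big\|\sum_{p\in S_n}\Sigma_nT_n^p\Sigma_nz_n\Big\|\ge n+p_n+1.$$
Let $\Lambda_n$ be the constant of Lemma 5 for this cell. Choose $p_{n+1}>\max S_n$ with $\Lambda_n\|T_n\|^{p_{n+1}-1}\le1$.

Use all these cells, with $K=0$ and $S=\bigcup_nS_n$. Give blocks 7 and 8 additional signals in the cycles before their first windows. The cell belts have length five, so the data are square summable. Lemma 3 applies.

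Let $x_5^{(n)}$ denote the part of $x_5$ in cell $n$. The periods before $p_n$ contribute at most $p_n$ to the norm of its $f_2$-component. At the end of period $p_{n+1}-1$ we therefore have $\|x_5^{(n)}\|\ge n+1$. By Lemma 5, all later updates in this cell have total length at most one, *whatever their order*. Thus $\|x_5^{(n)}\|\ge n$ from then on.

For $\tau=0$ this gives $\|x^k\|\to\infty$. Every block is updated infinitely often. The residual tends to zero in each part, and hence in $Y$ by dominated convergence.

Up to the end of period $p_{n+1}-1$ there are only finitely many tests, and each failed test has a zero candidate. Every sufficiently small $\tau>0$ therefore gives the same decisions up to that time. Its output satisfies $\|x_\tau\|\ge n$, which proves (i).

*A perturbation principle.* For a given problem, only countably many candidate norms can arise from finite sequences of updates. If $\tau>0$ is different from all of them, the entire run is determined by finitely many strict inequalities. Small changes in the $A_i$ and in $b$ then preserve all decisions and change the output only slightly. This includes adding further cells that carry small data, since for fixed decisions every residual step is a linear contraction.

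**(iii)** Use only cell $n$ and the set $S_n$, and cut off the signal belt after period $p_{n+1}$. The problem is finite-dimensional, and $\|x^+\|=\|b\|$ can be bounded independently of $n$. As above, $\|x_\tau\|\ge n$ for small $\tau$. Fix such a $\tau$ to which the perturbation principle applies.

Replace $Ax$ by $(\sqrt{1-s^2}\,Ax,\ sx)$, and take the image of $x^+$ as data. The blocks remain isometric, and the matrix has full column rank. For small $s>0$ the output has norm at least $n-1$. Take $n$ large.

**(ii)** We add the cells in stages. Stage $n$ uses one cell and finitely many signals. Choose its starting cycle $K$ so that $K-2N$ is nonnegative and lies beyond all earlier stages.

From cycle $K-2N$ onwards, send signals to blocks 5–7 until their first windows begin, and to block 8 through cycle $K+1-N$. Any older flags expire during this time. For $\tau=0$, block 8 is flagged in cycle $K+2-N$ and returns in cycle $K+3$, as Lemma 3 requires.

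As in (i), choose the cell and a finite initial part of the schedule so that $\|x_5^{(n)}\|\ge n+1$ is reached and persists under any later updates. The data of this stage can be arbitrarily small, because Lemma 4 is applied after $K$ and $\|z_n\|$ have been fixed. Choose $\tau_n\in(0,1/n)$ so that the output obeys this lower bound and the perturbation principle applies.

Now make two small changes.

1. In cell $n$, replace the inclusion $A_5$ by $v\mapsto(\sqrt{1-s_n^2}\,v,\ s_nv)$ with $s_n>0$. The second component lies in a new summand of $Y$ that carries zero data.
2. Add signals to block 8 in cycles $K+2-N$ and $K+3-N$.

Take these changes, and the total contribution of all later stages, so small that the output for $\tau_n$ still has $\|x_5^{(n)}\|\ge n$. At each stage only finitely many such smallness conditions have to be met.

For $\tau=0$, the two added signals postpone the flag of block 8 to cycle $K+4-N$. It then misses both deliveries, and the belt discards them. The $F^4$-residual of cell $n$ remains zero, and this cell contributes nothing to any test of blocks 5–8. Stage $n+1$ can therefore be constructed in the same way.

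In the resulting problem $x^+$ is still a solution. By the first change, every solution has $x_5^{(n)}=0$. The distance from $x_{\tau_n}$ to the solution set is thus at least $n$. ∎

## 5 Conclusion

The loping threshold is a regularization parameter for the block-column iteration. It makes the method terminate, and a suitable choice reproduces the error bound of the best stopping index up to a factor independent of the data. Flagging retains the regularizing effect if it starts late enough or, in the sense of subsequences, if the relaxation is small enough. Without a restriction it can fail.

Our counterexamples are specially constructed, and the infinite-dimensional ones have noncompact blocks. They do not show that flagging fails for a tomography operator. We have not settled whether unrestricted flagging is safe for compact operators, or for $N=1,2$.

## Appendix A: Proof of Lemma 4

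The argument rests on the unboundedness of triangular truncation [10]. It is in the spirit of McIntosh's counterexample to the abstract square root problem [12].

Fix $n$ and an integer $h\ge2$. Let $\Sigma=\operatorname{diag}(\sigma_i)$ with $\sigma_i=h^{-i}$, $1\le i\le2n$. Put $U_{ij}=1/(\pi(i-j))$ if $i$ is even and $j$ is odd, and $U_{ij}=0$ otherwise. By Hilbert's inequality, $\|U\|\le1$. Let $S$ consist of the integers in the intervals $[h^{2l-1},h^{2l+1})$, $l=2,4,\dots,2n$. Define
$$f(t)=\sum_{p\in S}t^p,\qquad\Phi(w)=\Sigma\,f(\Gamma^2+w\Gamma\Sigma U\Sigma)\,\Sigma.$$

Write $t_i=\Gamma_{ii}^2$, $\mu_i=1-t_i=3\sigma_i^2-2\sigma_i^4$ and $\psi_i=\mu_if(t_i)$. The derivative of a polynomial at a diagonal matrix is given by divided differences. Hence $\Phi'(0)$ has zero diagonal, and for $i\ne j$,
$$\Phi'(0)_{ij}=\Gamma_{ii}\,\frac{\sigma_i^2\sigma_j^2}{\mu_i\mu_j}\,\frac{\mu_j\psi_i-\mu_i\psi_j}{\mu_j-\mu_i}\,U_{ij}.$$

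Let $h\to\infty$. Then $t_i^{h^m}$ tends to one for $m<2i$ and to zero for $m>2i$. Consequently
$$\psi_i=\sum_{l=2,4,\dots,2n}\big(t_i^{h^{2l-1}}-t_i^{h^{2l+1}}\big)$$
tends to one for even $i$ and to zero for odd $i$. Also $\sigma_i^2/\mu_i\to1/3$, and $\mu_i/\mu_j\to0$ for $i>j$.

Thus $\Phi'(0)$ tends to the matrix with entries $1/(9\pi(i-j))$ for even $i$ and odd $j<i$, and zero elsewhere. Testing it on the normalized indicator vectors of the even and odd indices shows that its norm is at least
$$\frac1{9\pi n}\sum_{a=1}^n\sum_{l=1}^a\frac1{2l-1}.$$
This tends to infinity with $n$. Choose $n$ and then $h$ so that $\|\Phi'(0)\|\ge R$ and $\min S=h^3\ge p_0$.

By Cauchy's estimate, $\|\Phi(w)\|\ge R$ for some complex $w$ with $|w|=1$. Replace $U$ by $wU$ and regard $F=\mathbb C^{2n}$ as a real Euclidean space. By (15), $\Phi(w)$ is the required sum. ∎

## Appendix B: Proof of Lemma 5

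This is a special case of [5], and we include a proof for completeness. Write the projections as $I-P_i$. We show by induction on their number that a finite sequence has length at most a constant times $\sqrt D$, where $D$ is the decrease of the squared norm. The constants here depend on the subspaces.

A single step has length exactly $\sqrt D$, which settles the case of one subspace. In general we may assume that the starting vector lies in $\sum_i\mathcal R(P_i)$, since its orthogonal component never changes.

Cut the sequence into shortest consecutive segments that contain every index, followed by a remainder. The remainder misses an index, and so does each segment without its last step. By induction, every piece has length at most $\Lambda'\sqrt{D'}$, where $D'$ is its own decrease.

Let a complete segment start at $r$. Each $P_i$ annihilates some vector of the segment, so $\|P_ir\|\le\Lambda'\sqrt{D'}$. Since $\max_i\|P_ir\|$ is a norm on $\sum_i\mathcal R(P_i)$, we obtain $\|r\|\le\Lambda''\sqrt{D'}$.

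The norms therefore decrease geometrically from segment to segment, and the total length is bounded by a constant times the initial norm. If there is a complete segment, the initial norm is at most $\Lambda''\sqrt D$. If there is none, the induction hypothesis applies directly. ∎
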